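\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\aff}{\operatorname{aff}}
\providecommand{\coloneqq}{\mathrel{\mathop:}=}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Tilted Ellipcenters: A Parameter-Free Subspace Method with the
  Optimal Gradient-Span Rate for Smooth Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The Method of Ellipcenters searches a plane built from the
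gradients at the current iterate and at a companion point.
It needs no problem constants, but its known rates are not accelerated.
We enlarge the plane to an affine space of dimension at most six and
take as companion point the minimizer, on that space, of a linearly
tilted objective.
An iteration costs one gradient and two such searches; the method uses
no problem constants and is never restarted.
For every $L$-smooth, $\mu$-strongly convex $f$ with
$\kappa=L/\mu\geq 2$, we prove that after $k$ gradients
\[
  f(x^k)-f^*\leq 131\,\bigl(1-1/\sqrt{\kappa}\bigr)^{2k-2}\,
  \norm{\nabla f(x^0)}^2/\mu .
\]
In large dimension no gradient-span method can replace $131$ by a
number below $1/64$, even if it knows $\mu$ and $L$.
Thus, when gradients are counted and searches are not, one method
attains the minimax error up to an absolute factor for all $k$ and all
$\kappa\geq 2$ at once.
For $1<\kappa<2$ the same optimal rate holds with a constant depending
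on $\kappa$.
The rate survives inexact searches with square-summable relative
tolerances.
With exact searches, the iterates are those of the conjugate gradient
method on quadratics, and if $f$ is twice differentiable at its
minimizer, the condition number of the Hessian there can replace
$\kappa$ in the asymptotic rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Method of Ellipcenters (ME) was proposed for quadratics by Behling,
Corr\^ea Aquines, Ferreira Zanatta, and Guigues, and was carried over
to $L$-smooth, $\mu$-strongly convex functions in~\cite{BCFG2026} and,
in a different form, by Bello-Cruz~\cite{BC2026}.
In the latter form one follows $-\nabla f(x^k)$ to the companion point
$y^k$ with $f(y^k)=f(x^k)$, and then minimizes $f$ over
$x^k+\spn\{\nabla f(x^k),\nabla f(y^k)\}$.
Neither $\mu$ nor $L$ is needed, and for objectives such as the
regularized logistic loss the search is cheap compared with a gradient.
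The contraction factors obtained in~\cite{BC2026} are, however, of the
form $1-O(1/\kappa)$, where $\kappa=L/\mu$.
That paper ends by suggesting that the search be enlarged with a
momentum direction, as was done for quadratics in~\cite{BGO2026}, and
by asking for an analysis of inexact searches.

How fast can a method of this kind be?
For quadratics the answer is classical.
The conjugate gradient method~\cite{HS1952} stores a few vectors, knows
no constants, and is optimal for every pair $(\mu,L)$ simultaneously.
For general smooth strongly convex functions, the best possible
dimension-free factor per gradient for the optimality gap is
\begin{align}\label{eq:optimal}
  (1-r)^2,\qquad r\coloneqq 1/\sqrt{\kappa}.
\end{align}
The lower bound is due to Drori and Taylor~\cite{DT2022}.
It is attained by the triple momentum method~\cite{VFL2018} and by the
method of~\cite{TD2023}, both of which are tuned with $\mu$ and $L$.

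Methods with low-dimensional searches go back to Nemirovsky and
Yudin~\cite{NY1983}; see also~\cite{NZ2005}.
Geometric descent~\cite{BLS2015} and quadratic averaging~\cite{DFR2018}
reach the factor $1-r$ with line searches, given $\mu$.
Karimi and Vavasis obtain a factor $1-cr$, for an absolute constant
$c>0$, without problem constants and with searches of logarithmic
dimension~\cite{KV2012}; in~\cite{KV2021} they obtain the factor $1-r$,
given $\mu$, with a method that reduces to conjugate gradients on
quadratics.
Kuruzov, Dorofeev, and Gasnikov~\cite{KDG2026} study which exact
subspace searches give a factor $1-cr$ when $\mu$ is unknown.
For $\mu=0$, Drori and Taylor~\cite{DT2020} attain the exact optimal
bound by searches that do not use $L$.
Adaptation to an unknown $\mu$ has also been studied without searches;
see~\cite{AST2021} for a survey and \cite{SM2024,CLW2025,JTZ2026} for
recent work.
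We know of no parameter-free method, with or without searches, for
which the factor~\eqref{eq:optimal} has been proved.

This paper gives such a method.
We keep the feature that distinguishes ME from other subspace methods:
a gradient is evaluated at a companion point, away from the point
returned by the search.
In ME the companion point is fixed by the value of $f$; we fix it by
the slope.
On an affine space $\Pi_k$ of dimension at most six we compute
\begin{align}\label{eq:intro_step}
  x^k=\operatorname*{arg\,min}_{x\in\Pi_k}f(x),
  \qquad
  y^k=\operatorname*{arg\,min}_{y\in\Pi_k}
  \bigl\{f(y)-\ip{h^k}{y}\bigr\},
\end{align}
and the only gradient of the iteration is taken at $y^k$.
The tilt $h^k$ is a discounted sum of earlier gradient components, with
discounts determined by the observed norms.
We call the method TME, for tilted ME.
Throughout, cost means the number of gradients; the searches are not
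counted (see Remark~\ref{rem:cost}).
We prove the following.
\begin{enumerate}
  \item For every $\kappa>1$ and $k\geq 1$,
    $f(x^k)-f^*\leq C(\kappa)(1-r)^{2k-2}\norm{\nabla f(x^0)}^2/\mu$,
    with an explicit $C(\kappa)$ that is less than $131$ for
    $\kappa\geq 2$.
    Inexact searches with square-summable relative tolerances change
    only the constant (Theorem~\ref{thm:global}).
  \item For $\kappa\geq 2$ and large dimension, the worst case of every
    gradient-span method is at least
    $\frac1{64}(1-r)^{2k-2}\norm{\nabla f(x^0)}^2/\mu$
    (Theorem~\ref{thm:lower}).
    Hence $\lceil5\sqrt\kappa\rceil$ additional gradients, whatever the
    accuracy, bring the guarantee of TME below that of every such
    method, including those that know $\mu$ and $L$ and store all their
    gradients (Corollary~\ref{cor:minimax}).
  \item On strongly convex quadratics, with exact searches, $x^k$ is
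    the $k$th conjugate gradient iterate
    (Proposition~\ref{prop:quadratic}).
  \item If the searches are exact and $f$ is twice differentiable at
    $x^*$, then
    $\limsup_k(f(x^k)-f^*)^{1/k}\leq(1-1/\sqrt{\kappa_*})^2$, where
    $\kappa_*$ is the condition number of $\nabla^2f(x^*)$
    (Theorem~\ref{thm:local}).
\end{enumerate}

Several ingredients are borrowed.
Searching along a weighted sum of past gradients is the idea
of~\cite{NY1983}, and letting a search supply the orthogonality
relations that a proof needs is the principle of~\cite{DT2020}.
The averages we store determine the center of Nesterov's quadratic
lower model~\cite{Nesterov2004,DFR2018}.
Our potential function combines the same two interpolation inequalities
as the analysis in~\cite{TD2023}, and our lower bound adapts the chain
construction of~\cite{DT2022} (see also~\cite{VGGT2026}) to a different
normalization.
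The new ingredients are the tilted companion point and the feedback
rule for the discounts.

Section~\ref{sec:prelim} contains the tools, and
Section~\ref{sec:method} defines the method and treats quadratics.
The upper and lower bounds are proved in Section~\ref{sec:global} and
the local rate in Section~\ref{sec:local}.
Section~\ref{sec:conclusion} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}

For $0<\mu<L$, let $\F_{\mu,L}(\R^n)$ be the set of $\mu$-strongly
convex functions on $\R^n$ with $L$-Lipschitz gradient, in the
Euclidean norm.
The objective $f$ always belongs to this set, $x^*$ is its minimizer,
$f^*\coloneqq f(x^*)$, $\kappa\coloneqq L/\mu$, and
$r\coloneqq1/\sqrt\kappa$.

\begin{proposition}[Interpolation inequality]\label{prop:interp}
Let $f\in\F_{\mu,1}(\R^n)$ and set
\[
  \nu\coloneqq\frac{\mu}{1-\mu},\qquad
  u(x)\coloneqq x-\nabla f(x),\qquad
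  \phi(x)\coloneqq f(x)-f^*-\tfrac12\norm{\nabla f(x)}^2 .
\]
Then, for all $x,y\in\R^n$,
\begin{gather}
  \phi(x)\geq\phi(y)+\ip{\nabla f(y)}{u(x)-u(y)}
  +\frac{\nu}{2}\norm{u(x)-u(y)}^2,\label{eq:interp}\\
  \phi(x)\geq\frac{\nu}{2}\norm{u(x)-x^*}^2,
  \qquad
  \phi(x)\geq f(u(x))-f^*.\label{eq:phi}
\end{gather}
\end{proposition}

\begin{proof}
By \cite[Theorem~4]{THG2017}, every $f\in\F_{\mu,1}(\R^n)$ satisfies
\[
  f(x)\geq f(y)+\ip{\nabla f(y)}{x-y}
  +\tfrac12\norm{\nabla f(x)-\nabla f(y)}^2
  +\tfrac{\nu}{2}\norm{u(x)-u(y)}^2 .
\]
Subtracting $f^*+\frac12\norm{\nabla f(x)}^2$ from both sides
gives~\eqref{eq:interp}.
The first inequality in~\eqref{eq:phi} is the case $y=x^*$, and the
second is the descent lemma.
\end{proof}

The method keeps a number $t\in(0,1)$ that acts as a running guess
for~$r$.
We attach to it the three functions
\begin{align}\label{eq:scalars}
  N(t)\coloneqq\frac{t^2}{1-t^2},\qquad
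  \Lambda(t)\coloneqq-2\log(1-t),\qquad
  \omega(t)\coloneqq\frac{(1-t)(1+t)^2}{t}=\frac1t+1-t-t^2 .
\end{align}
When $L=1$ we have $N(r)=\nu$, and the factor~\eqref{eq:optimal} is
$e^{-\Lambda(r)}$.
The function $\omega$ decreases strictly from $+\infty$ to $0$, and
$\Lambda'=\omega N'$.
Thus $\Lambda$ is a concave function of $N$, with Bregman distance
\begin{align}\label{eq:D}
  D(t',t)\coloneqq\Lambda(t')-\Lambda(t)
  -\omega(t')\bigl(N(t')-N(t)\bigr).
\end{align}

\begin{lemma}[Scalar inequalities]\label{lem:scalar}
Let $t,t',r\in(0,1)$.
\begin{enumerate}
  \item\label{item:pos} $D(t',t)\geq0$.
  \item\label{item:three}
    $\bigl(\omega(t)-\omega(t')\bigr)\bigl(N(t)-N(r)\bigr)+D(t',t)
    =D(t',r)-D(t,r)$.
  \item\label{item:mismatch} If $1-t'\leq\frac65(1-t)$, then
    \[
      \frac{\bigl((1-t')^2-(1-t)^2\bigr)^2}{(1-t)^2}
      \leq\frac{352}{225}\,D(t',t).
    \]
\end{enumerate}
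\end{lemma}

\begin{proof}
Let $I$ be the interval with endpoints $t$ and $t'$.
From $\Lambda'=\omega N'$ we get
$\partial_\tau D(\tau,t)=-\omega'(\tau)(N(\tau)-N(t))$, so
\begin{align}\label{eq:D_int}
  D(t',t)=\int_I\lvert\omega'(\tau)\rvert\,
  \lvert N(\tau)-N(t)\rvert\,d\tau .
\end{align}
This proves~\ref{item:pos}.
Item~\ref{item:three} is the three-point identity~\cite{CT1993} and
follows by substituting~\eqref{eq:D}.

For~\ref{item:mismatch}, put
$w(\tau)\coloneqq\lvert\tau-t\rvert(1-\tau)/(1-t)$.
Since $\lvert\omega'(\tau)\rvert=(1+\tau)(1-\tau+2\tau^2)/\tau^2$, the
integrand in~\eqref{eq:D_int} equals
\[
  w(\tau)\cdot\frac{\tau+t}{\tau(1+t)}\cdot
  \frac{1-\tau+2\tau^2}{\tau(1-\tau)^2}.
\]
The second factor is at least $1$.
The third is at least $45/8$, because
\[
  8(1-\tau+2\tau^2)-45\tau(1-\tau)^2=(1-3\tau)^2(8-5\tau)+4\tau^2\geq0 .
\]
Hence $D(t',t)\geq\frac{45}{8}\int_Iw$.
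The function
$M(\tau)\coloneqq((1-\tau)^2-(1-t)^2)^2/(1-t)^2$ vanishes at $\tau=t$,
and on $I$
\[
  \lvert M'(\tau)\rvert=4w(\tau)\Bigl(1+\frac{1-\tau}{1-t}\Bigr)
  \leq\frac{44}{5}\,w(\tau).
\]
Therefore $M(t')\leq\frac{44}{5}\cdot\frac{8}{45}D(t',t)$, as claimed.
\end{proof}

\section{The method}\label{sec:method}

\subsection{The tilted companion point}

\begin{lemma}[Tilted companion point]\label{lem:companion}
Let $\Pi$ be an affine space with direction space $S$, let $Q$ be the
orthogonal projector onto $S$, and let $x$ minimize $f$ over $\Pi$.
For $h\in S$, the minimizer $y$ of $f-\ip{h}{\cdot}$ over $\Pi$ is the
only point of $\Pi$ with $Q\nabla f(y)=h$, and
$\norm{y-x}\leq\norm{h}/\mu$.
\end{lemma}

\begin{proof}
The tilted function is strongly convex, and $Q\nabla f(y)=h$ is its
optimality condition on $\Pi$.
Since $y-x\in S$ and $Q\nabla f(x)=0$, we have
$\mu\norm{y-x}^2\leq\ip{\nabla f(y)-\nabla f(x)}{y-x}=\ip{h}{y-x}$.
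\end{proof}

We call $x$ the center of $\Pi$; for a quadratic it is the common
center of the ellipsoids in which $\Pi$ meets the level sets.
The point $y$ lies on one of the surrounding level sets, and for
$h\neq0$ the outer normal within $\Pi$ at $y$ has the direction of $h$.
In contrast with ME, its level is not prescribed.

\subsection{Algorithm}

Besides the centers $x^k$ and the companion points $y^k$, the method
stores the gradient $g^k$ at $y^k$, two running averages $\bar y^k$ and
$\bar g^k$, a vector $p^k$ from which the next tilt is formed, and two
scalars $t_k$ and $a_k$.
We abbreviate
\[
  \gamma_k\coloneqq(1-t_k)^2,\qquad\omega_k\coloneqq\omega(t_k).
\]

\smallskip
\noindent\rule[0.5ex]{\columnwidth}{1pt}\\[-2pt]
\textbf{Algorithm TME.} Method of Ellipcenters with tilted companion
points.\\[-6pt]
\noindent\rule[0.5ex]{\columnwidth}{0.4pt}

\noindent\textbf{Input:} $x^0\in\R^n$ with $g^0=\nabla f(x^0)\neq0$.
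Set $x^{-1}=y^0=\bar y^0=x^0$, $\bar g^0=g^0$, $p^0=0$, $t_0=1/2$,
$a_0=\norm{g^0}^{-2}$, and $k=1$.

\smallskip
\noindent\textbf{Step~1.}
Let $\Pi_k=y^{k-1}+S_k$, where
\[
  S_k=\spn\bigl\{g^{k-1},\ p^{k-1},\ \bar g^{k-1},\
  \bar y^{k-1}-y^{k-1},\ x^{k-1}-y^{k-1},\ x^{k-1}-x^{k-2}\bigr\}.
\]
Compute $x^k$ and $y^k$ from~\eqref{eq:intro_step} with
$h^k=\gamma_{k-1}p^{k-1}$.

\smallskip
\noindent\textbf{Step~2.}
Evaluate $g^k=\nabla f(y^k)$ and set $\xi^k=g^k-Q_kg^k$, where $Q_k$ is
the orthogonal projector onto~$S_k$.

\smallskip
\noindent\textbf{Step~3.}
Let $t_k$ be the solution $t\in(0,1)$ of
\begin{align}\label{eq:rule}
  6\,\omega(t)-5\,\omega_{k-1}=\frac{2a_{k-1}\norm{\xi^k}^2}{1-t}.
\end{align}

\noindent\textbf{Step~4.}
Update
\begin{align*}
  a_k&=a_{k-1}/\gamma_k, &
  \bar y^k&=\gamma_k\bar y^{k-1}+(1-\gamma_k)y^k,\\
  p^k&=\gamma_kp^{k-1}+\frac{t_k}{1+t_k}\,\xi^k, &
  \bar g^k&=\gamma_k\bar g^{k-1}+(1-\gamma_k)g^k .
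\end{align*}
Increase $k$ by one and return to Step~1.\\[-6pt]
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\smallskip

The left side of~\eqref{eq:rule} decreases strictly from $+\infty$ to
$-5\omega_{k-1}<0$, and the right side is nonnegative and
nondecreasing.
So $t_k$ exists and is unique; it is a root of a quartic.
The point $x^k$ is computed from the $k$ gradients $g^0,\dots,g^{k-1}$,
and by induction $\Pi_k\subset x^0+\spn\{g^0,\dots,g^{k-1}\}$.
The sequences $x^k$, $y^k$, $t_k$ do not change if $f$ is multiplied by
a positive number, and the method commutes with translations.

With exact searches, $Q_kg^k=h^k$.
We also consider \emph{inexact searches with tolerances}
$\delta_k\geq0$, in which Step~1 returns any points $x^k,y^k\in\Pi_k$
with
\begin{align}\label{eq:inexact}
  \norm{Q_k\nabla f(x^k)}^2\leq\frac{1}{a_{k-1}},
  \qquad
  \norm{Q_k\nabla f(y^k)-h^k}^2
  \leq\delta_k^2\,\frac{\gamma_{k-1}}{a_{k-1}} .
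\end{align}
These tests involve only the restriction of $f$ to $\Pi_k$, and they
too are invariant under scaling of~$f$.

\begin{lemma}[Invariants]\label{lem:invariants}
With exact or inexact searches, for all $k\geq1$,
\begin{align}\label{eq:invariants}
  1-t_{k-1}\leq\tfrac65(1-t_k),\qquad
  a_k\norm{\xi^k}^2\leq\frac{3(1+t_k)^2}{t_k},\qquad
  a_k\norm{p^k}^2\leq3 .
\end{align}
\end{lemma}

\begin{proof}
Since $a_{k-1}=(1-t_k)^2a_k$, equation~\eqref{eq:rule} reads
\begin{align}\label{eq:rule2}
  2(1-t_k)\,a_k\norm{\xi^k}^2=6\omega_k-5\omega_{k-1}.
\end{align}
The first claim is clear if $t_k\leq t_{k-1}$.
Otherwise, as $\omega(t)/(1-t)=(1+t)^2/t$ decreases on $(0,1)$, we have
$(1-t_{k-1})/(1-t_k)\leq\omega_{k-1}/\omega_k$, and this is at most
$6/5$ by~\eqref{eq:rule2}.
Dropping $-5\omega_{k-1}$ from~\eqref{eq:rule2} gives the second claim.
Finally, $\xi^k\perp p^{k-1}$, so
\[
  a_k\norm{p^k}^2
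  =\gamma_ka_{k-1}\norm{p^{k-1}}^2
  +\frac{t_k^2}{(1+t_k)^2}\,a_k\norm{\xi^k}^2
  \leq\gamma_ka_{k-1}\norm{p^{k-1}}^2+3t_k .
\]
The third claim follows by induction from $p^0=0$ and
$\gamma_k+t_k\leq1$.
\end{proof}

The convergence proofs use only the first four generators of $S_k$.
The last two, one of which is the usual momentum direction, serve the
following purpose.

\begin{proposition}[Quadratic objectives]\label{prop:quadratic}
If $f$ is a strongly convex quadratic and the searches are exact, then
$x^k$ is the $k$th iterate of the conjugate gradient method started
at~$x^0$.
\end{proposition}

\begin{proof}
Assume $x^*=0$, so that $\nabla f(x)=Hx$.
Let $K_k\coloneqq\spn\{g^0,\dots,H^{k-1}g^0\}$.
The conjugate gradient iterate $\hat x^k$ minimizes $f$ over $x^0+K_k$,
and, with $\hat x^{-1}\coloneqq x^0$,
\begin{align}\label{eq:cg}
  \hat x^{k+1}\in\hat x^k+\spn\{H\hat x^k,\ \hat x^k-\hat x^{k-1}\};
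\end{align}
see~\cite{HS1952}.
From $\Pi_k\subset x^0+\spn\{g^0,\dots,g^{k-1}\}$ we get
$\Pi_k\subset x^0+K_k$ for all $k$.
We prove by induction that
\begin{enumerate}
  \item[(a)] $x^j=\hat x^j$ for $j\leq k$;
  \item[(b)] $Hx^k\in S_{k+1}$;
  \item[(c)] $p^k=c_kHv^k$ for some $c_k\in[0,1)$ and
    $v^k\in\aff\{x^k,y^k\}$.
\end{enumerate}
For $k=0$ take $c_0=0$ and $v^0=x^0$.
Suppose the three statements hold for $k$.
By (a), (b), and~\eqref{eq:cg},
$\hat x^{k+1}\in\Pi_{k+1}\subset x^0+K_{k+1}$, so
$x^{k+1}=\hat x^{k+1}$.

Put $c\coloneqq\gamma_kc_k<1$ and $s\coloneqq t_{k+1}/(1+t_{k+1})$.
The point $(1-c)x^{k+1}+cv^k$ lies in $\Pi_{k+1}$, and its gradient is
$(1-c)Hx^{k+1}+\gamma_kp^k$, where $Hx^{k+1}\perp S_{k+1}$.
By Lemma~\ref{lem:companion} this point is $y^{k+1}$, and
$\xi^{k+1}=(1-c)Hx^{k+1}$.
Hence $p^{k+1}=c_{k+1}Hv^{k+1}$ with
\[
  c_{k+1}\coloneqq\gamma_{k+1}c_k+s(1-c),\qquad
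  v^{k+1}\coloneqq
  \frac{\gamma_{k+1}c_kv^k+s(1-c)x^{k+1}}{c_{k+1}},
\]
and $0<c_{k+1}<\gamma_{k+1}+t_{k+1}\leq1$.
If $c_k=0$, then $v^{k+1}=x^{k+1}$.
If $c_k>0$, then $v^k$ lies in $\aff\{x^{k+1},y^{k+1}\}$, and so does
$v^{k+1}$.
This gives (c).
Lastly, $S_{k+2}$ contains
\[
  \gamma_{k+1}g^{k+1}-\gamma_kp^{k+1}
  =(\gamma_{k+1}-s\gamma_k)\,\xi^{k+1},
\]
and $\gamma_{k+1}\geq\frac{25}{36}\gamma_k>s\gamma_k$
by~\eqref{eq:invariants}.
This gives (b).
\end{proof}

\begin{remark}[Cost of one iteration]\label{rem:cost}
Consider the cost model of \cite[Remark~3.5]{BC2026}, in which
$f(x)=\psi(Ax)+\frac{\lambda}{2}\norm{x}^2$ with $A\in\R^{m\times n}$
and $\psi$ separable.
Every new vector other than $g^k$ is a linear combination of $g^k$ and
stored vectors, so its image under $A$ can be updated along with it.
An iteration therefore needs one product with $A^T$, to form $g^k$, and
one with $A$, to form $Ag^k$; each evaluation inside a search takes
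$O(m+n)$ operations.
This is as many products as an iteration of steepest descent and half
as many as an iteration of ME.
\end{remark}

\section{Global convergence}\label{sec:global}

In Sections~\ref{sec:onestep} and~\ref{sec:rate} the proofs use the
normalization $L=1$, $x^*=0$, $f^*=0$, which the invariances of the
method permit.
Then $\nu=N(r)$.

\subsection{The effect of one step}\label{sec:onestep}

With $u$ and $\phi$ as in Proposition~\ref{prop:interp}, set
\[
  \phi_k\coloneqq\phi(y^k),\qquad
  U^k\coloneqq\nu\,u(y^k),\qquad
  Z^k\coloneqq\nu\bar y^k-(1+\nu)\bar g^k+p^k,
\]
and define the potential
\begin{align}\label{eq:potential}
  E_k\coloneqq2\nu\phi_k-2\ip{p^k}{U^k}+\norm{p^k}^2+\norm{Z^k}^2 .
\end{align}
It depends on the true constants, which the method does not know.
By~\eqref{eq:phi}, $\norm{U^k}^2\leq2\nu\phi_k$, and therefore
\begin{align}\label{eq:E_lower}
  E_k\geq\bigl(\sqrt{2\nu\phi_k}-\norm{p^k}\bigr)^2\geq0 .
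\end{align}

\begin{proposition}[One step]\label{prop:step}
We have $E_0\leq\norm{g^0}^2$.
For $k\geq1$, with exact or inexact searches,
\begin{align}\label{eq:step}
  E_k\leq\gamma_kE_{k-1}
  +2(1-t_k)\bigl(N(t_k)-\nu\bigr)\norm{\xi^k}^2
  +\norm{Q_kg^k-\gamma_kp^{k-1}}^2 .
\end{align}
\end{proposition}

\begin{proof}
We omit the index $k$ and mark the index $k-1$ by a minus sign.
Put $\theta\coloneqq1-\gamma=t(2-t)$, $s\coloneqq t/(1+t)$,
$m\coloneqq1+\nu$, and $c\coloneqq U-g=\nu y-mg$.
Inequality~\eqref{eq:interp} at the pairs $(y_-,y)$ and $(x^*,y)$,
multiplied by $2\nu$, becomes
\begin{align}\label{eq:two}
  2\nu\phi\leq2\nu\phi_-+\norm{g}^2-\norm{c-U_-}^2,
  \qquad
  2\nu\phi\leq\norm{g}^2-\norm{c}^2 .
\end{align}
For $k=0$ we have $p=0$ and $Z=c$, so the second inequality gives
$E_0\leq\norm{g^0}^2$.

Let $k\geq1$.
Step~4 gives $p=\gamma p_-+s\xi$ and $Z=\gamma Z_-+\theta c+s\xi$.
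Adding the inequalities~\eqref{eq:two} with weights $\gamma$ and
$\theta$, we obtain $E-\gamma E_-\leq R$, where
\begin{align*}
  R\coloneqq{}&\norm{g}^2-\gamma\norm{c-U_-}^2-\theta\norm{c}^2
  +\norm{Z}^2-\gamma\norm{Z_-}^2\\
  &+\norm{p}^2-2\ip{p}{U}-\gamma\norm{p_-}^2+2\gamma\ip{p_-}{U_-}.
\end{align*}
Splitting every vector into its components in $\R\xi$ and in
$\xi^\perp$ gives $R=R^\parallel+R^\perp$.
We will use that $\xi$ is orthogonal to the vectors
\begin{align}\label{eq:orth}
  y-y_-,\quad\bar y_--y_-,\quad g_-,\quad\bar g_-,\quad p_-,\quad Qg,
\end{align}
all of which lie in $S_k$.

\emph{The orthogonal part.}
Denote components in $\xi^\perp$ by primes.
Then $g'=Qg$, $p'=\gamma p_-$, and $Z'=\gamma Z_-'+\theta c'$.
By convexity,
$\norm{Z'}^2\leq\gamma\norm{Z_-'}^2+\theta\norm{c'}^2$.
With $d\coloneqq c'-U_-'$ we have $U'-U_-'=d+Qg$, so
\begin{align*}
  R^\perp
  &\leq\norm{Qg}^2-\gamma\norm{d}^2-2\gamma\ip{p_-}{d+Qg}
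  -\gamma\theta\norm{p_-}^2\\
  &=\norm{Qg-\gamma p_-}^2-\gamma\norm{d+p_-}^2
  \leq\norm{Qg-\gamma p_-}^2 .
\end{align*}

\emph{The parallel part.}
If $\xi=0$, then $R^\parallel=0$ and we are done.
Otherwise let $\zeta\xi$ be the component of $\nu y$ in $\R\xi$.
By~\eqref{eq:orth}, the coefficients of $\xi$ in the vectors that occur
in $R$ are
\[
  \begin{array}{c|c|c|c|c|c|c|c}
    g & c & U & U_- & p & p_- & Z & Z_-\\ \hline
    1 & \zeta-m & \zeta-\nu & \zeta & s & 0 & \zeta-\theta m+s & \zeta
  \end{array}
\]
Hence $R^\parallel=\Theta\norm{\xi}^2$, where
\begin{align}
  \Theta
  &=1-\gamma m^2-\theta(\zeta-m)^2+(\zeta-\theta m+s)^2-\gamma\zeta^2
  +s^2-2s(\zeta-\nu)\notag\\
  &=1-m^2+(\theta m-s)^2+s^2+2s\nu .\label{eq:Theta}
\end{align}
The terms in $\zeta$, which carry the unknown position of $x^*$, have
cancelled.

Fix $t$ and regard $\Theta$ as a quadratic polynomial in $\nu$, with
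$m=1+\nu$.
It is concave, since its leading coefficient is $\theta^2-1$.
At $\nu=N(t)$ we have
\[
  m=\frac1{1-t^2},\qquad\nu=t^2m,\qquad s=t(1-t)m,\qquad\theta m-s=tm .
\]
At this point, therefore, $\Theta=1-m+t^2m=0$ and
\[
  \partial_\nu\Theta=-2m+2\theta(\theta m-s)+2s
  =-2m(1-t)(1-t^2)=-2(1-t).
\]
A concave function lies below its tangent, so
$\Theta\leq2(1-t)(N(t)-\nu)$ for every $\nu$.
Adding the bounds on $R^\parallel$ and $R^\perp$
gives~\eqref{eq:step}.
\end{proof}

If $r$ were known, the choice $t_k\equiv r$ with exact searches would
remove both error terms in~\eqref{eq:step} and give the
factor~\eqref{eq:optimal}.
The tilt is what makes this possible in the proof.
Without it $s=0$, and~\eqref{eq:Theta} is nonpositive only for
$\theta\leq r\sqrt{2-r^2}$, instead of $\theta=r(2-r)$.
Since $r$ is not known, two errors remain.
One comes from $t_k\neq r$, and the other from forming the tilt with
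$\gamma_{k-1}$ before $\gamma_k$ is available.
Rule~\eqref{eq:rule} is designed to pay for both.

\subsection{The global rate}\label{sec:rate}

Define
\begin{align}\label{eq:C}
  C(\kappa)\coloneqq2\exp\bigl(1+5D(\tfrac12,r)\bigr),
  \qquad
  D(\tfrac12,r)=\log4-\frac34+2\log(1-r)+\frac{9}{4(\kappa-1)} .
\end{align}

\begin{theorem}[Global rate]\label{thm:global}
Let $f\in\F_{\mu,L}(\R^n)$ with $0<\mu<L$.
With exact searches, Algorithm~TME satisfies, for all $k\geq1$,
\begin{align}\label{eq:global}
  f(x^k)-f^*\leq C(\kappa)\Bigl(1-\frac1{\sqrt\kappa}\Bigr)^{2k-2}\,
  \frac{\norm{\nabla f(x^0)}^2}{\mu},
\end{align}
and $C(\kappa)<131$ for $\kappa\geq2$.
With the inexact searches~\eqref{eq:inexact}, the bound holds after its
right side is multiplied by
$\frac54\exp\bigl(25\sum_{j=1}^{k-1}\delta_j^2\bigr)$.
\end{theorem}

\begin{proof}
We treat both cases together, with $\delta_j=0$ for exact searches.
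Let $k\geq1$ and write
\[
  Q_kg^k-\gamma_kp^{k-1}
  =(\gamma_{k-1}-\gamma_k)p^{k-1}+(Q_kg^k-h^k).
\]
We apply $\norm{v+w}^2\leq\frac{17}{16}\norm{v}^2+17\norm{w}^2$, then
\eqref{eq:inexact}, \eqref{eq:invariants}, and
Lemma~\ref{lem:scalar}(\ref{item:mismatch}):
\begin{align}
  a_k\norm{Q_kg^k-\gamma_kp^{k-1}}^2
  &\leq\frac{17}{16}\cdot3\cdot
  \frac{(\gamma_{k-1}-\gamma_k)^2}{\gamma_k}
  +17\,\frac{\gamma_{k-1}}{\gamma_k}\,\delta_k^2\notag\\
  &\leq\frac{374}{75}\,D(t_{k-1},t_k)+\frac{612}{25}\,\delta_k^2
  \leq5D(t_{k-1},t_k)+25\delta_k^2 .\label{eq:mismatch}
\end{align}
Multiply~\eqref{eq:step} by $a_k$ and insert \eqref{eq:rule2}
and~\eqref{eq:mismatch}.
Since $6\omega_k-5\omega_{k-1}=\omega_k+5(\omega_k-\omega_{k-1})$, this
gives
\begin{align*}
  a_kE_k\leq{}&a_{k-1}E_{k-1}+\omega_k\bigl(N(t_k)-\nu\bigr)
  +25\delta_k^2\\
  &+5\Bigl[(\omega_k-\omega_{k-1})\bigl(N(t_k)-\nu\bigr)
  +D(t_{k-1},t_k)\Bigr].
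\end{align*}
By Lemma~\ref{lem:scalar}(\ref{item:three}) the bracket equals
$D(t_{k-1},r)-D(t_k,r)$.
Thus
\begin{align}\label{eq:recursion}
  a_kE_k+5D(t_k,r)\leq a_{k-1}E_{k-1}+5D(t_{k-1},r)
  +\omega_k\bigl(N(t_k)-\nu\bigr)+25\delta_k^2 .
\end{align}
Moreover, $D(t_k,r)\geq0$ means that
\begin{align}\label{eq:tangent}
  \omega_k\bigl(N(t_k)-N(r)\bigr)\leq\Lambda(t_k)-\Lambda(r)
  =\log\frac{a_k}{a_{k-1}}-\Lambda(r).
\end{align}
We sum~\eqref{eq:recursion} and use \eqref{eq:tangent},
\eqref{eq:E_lower}, and $a_0E_0\leq1$.
For all $k\geq0$ this yields
\begin{align}\label{eq:B}
  0\leq a_kE_k\leq B_k\coloneqq1+5D(\tfrac12,r)
  +25\sum_{j=1}^k\delta_j^2+\log\frac{a_k}{a_0}-k\Lambda(r).
\end{align}
By~\eqref{eq:E_lower}, $\sqrt{2\nu\phi_k}\leq\sqrt{E_k}+\norm{p^k}$.
With $a_k\norm{p^k}^2\leq3$ and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:phi_bound}
  2\nu\phi_k\leq\frac{(\sqrt{B_k}+\sqrt3)^2}{a_k}
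  \leq\frac{4(1+B_k)}{a_k}\leq\frac{4e^{B_k}}{a_k}.
\end{align}
The last quotient does not depend on the values $t_1,\dots,t_k$ chosen
by the method:
\begin{align}\label{eq:cancel}
  \frac{2e^{B_k}}{a_k}=C(\kappa)\,
  \exp\Bigl(25\sum_{j=1}^k\delta_j^2\Bigr)(1-r)^{2k}\norm{g^0}^2 .
\end{align}

The point $u(y^k)=y^k-g^k$ belongs to $\Pi_{k+1}$.
By \eqref{eq:phi}, \eqref{eq:phi_bound}, and $\nu\geq\mu$,
\[
  \min_{\Pi_{k+1}}f\leq\phi_k\leq\frac{2e^{B_k}}{\mu a_k}.
\]
For exact searches, this and~\eqref{eq:cancel} give~\eqref{eq:global}
at the index $k+1$.
For inexact searches, strong convexity on $\Pi_{k+1}$,
\eqref{eq:inexact}, and $B_k\geq0$ give
\[
  f(x^{k+1})-\min_{\Pi_{k+1}}f
  \leq\frac{\norm{Q_{k+1}\nabla f(x^{k+1})}^2}{2\mu}
  \leq\frac{e^{B_k}}{2\mu a_k},
\]
which accounts for the factor $5/4$.

Finally, $\partial_rD(\frac12,r)=N'(r)(\omega(\frac12)-\omega(r))$ is
negative for $r<1/2$ and positive for $r>1/2$.
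As $r\to0$, $D(\frac12,r)$ tends to $\log4-3/4>0.63$, and at $\kappa=2$
it is less than $0.44$.
Hence $C(\kappa)\leq2048\,e^{-11/4}<131$ for $\kappa\geq2$.
\end{proof}

The proof does not show, and does not need, that $t_k$ converges
to~$r$.
A guess that is too large increases the potential, but only by the
logarithm of the gain it produces in the weight $a_k$.

\subsection{The worst case of gradient-span methods}\label{sec:lower}

By a \emph{gradient-span method} we mean a method whose query points
and output lie in $x^0$ plus the span of the gradients evaluated
before.
The coefficients may be chosen in any way, for instance by exact
searches of any dimension or with knowledge of $\mu$ and $L$.
Both ME and TME are of this type.
The exponential factor in the next theorem is that of~\cite{DT2022}.
We adjust the first link of the chain so that the prefactor also
matches~\eqref{eq:global}.

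\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\mu<L$ and $k\geq1$.
For all sufficiently large $n$ there is $f\in\F_{\mu,L}(\R^n)$ with
$\nabla f(0)\neq0$ and the following property.
If $z^0=0$ and $z^i\in\spn\{\nabla f(z^0),\dots,\nabla f(z^{i-1})\}$
for $1\leq i\leq k$, then
\begin{align}\label{eq:lower}
  f(z^k)-f^*\geq\frac{(1-1/\kappa)^2}{16}
  \Bigl(1-\frac1{\sqrt\kappa}\Bigr)^{2k-2}\,
  \frac{\norm{\nabla f(0)}^2}{\mu}.
\end{align}
\end{theorem}

\begin{proof}
By scaling we take $L=1$, so that $\mu=r^2$.
Define positive numbers by
\[
  \sigma_0\coloneqq1,\quad\zeta_0\coloneqq\frac{1+\mu}{2\mu},
  \qquad
  \zeta_j\coloneqq\frac{1-\mu}{2r^{3/2}}(1-r)^{j-1},\quad
  \sigma_j\coloneqq r\zeta_j\quad(j\geq1),
\]
and put $\beta_j\coloneqq\sigma_j-\mu\zeta_j$.
Then $\beta_j>0$ and
\begin{align}\label{eq:link}
  \beta_j(\zeta_j-\sigma_j)=\sigma_{j+1}\zeta_{j+1}\qquad(j\geq0).
\end{align}
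Indeed, both sides equal $(1-\mu)^2/(4\mu)$ for $j=0$ and
$r(1-r)^2\zeta_j^2$ for $j\geq1$.
Write $u=(u_0,\dots,u_{n-1})$, with the convention $u_n=0$, and define
affine functions
\[
  \ell_0(u)\coloneqq-\sigma_0u_0,\qquad
  \ell_{j+1}(u)\coloneqq\ell_j(u)+\beta_j(u_j-\sigma_j)
  -\sigma_{j+1}u_{j+1}\quad(0\leq j<n).
\]
The $j$th coordinate of $\nabla\ell_i$ is $-\mu\zeta_j$ for $j<i$,
$-\sigma_i$ for $j=i$, and $0$ for $j>i$.
Set
\begin{align}\label{eq:hard}
  \varphi(u)\coloneqq\frac1{1-\mu}
  \Bigl(\frac\mu2\norm{u}^2+\max_{0\leq i\leq n}\ell_i(u)\Bigr),
  \qquad
  f(x)\coloneqq\min_u\Bigl\{\varphi(u)+\frac12\norm{u-x}^2\Bigr\}.
\end{align}
The function $\varphi$ is $\mu/(1-\mu)$-strongly convex.
The conjugate of its Moreau envelope $f$ is the conjugate of $\varphi$
plus $\frac12\norm{\cdot}^2$, which is $1$-strongly convex and
$(1/\mu)$-smooth.
Hence $f\in\F_{\mu,1}(\R^n)$.
Also, $f$ and $\varphi$ have the same minimizer, and
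$\nabla f(x)=x-u$, where $u$ attains the minimum in~\eqref{eq:hard}.

At $\zeta\coloneqq(\zeta_0,\dots,\zeta_{n-1})$, \eqref{eq:link} gives
$\ell_0=\dots=\ell_{n-1}<\ell_n$.
Since $\nabla\ell_n=-\mu\zeta$, we conclude that $x^*=\zeta$.

Let $V_i\coloneqq\{x:x_j=0\text{ for }j\geq i\}$, and take $x\in V_i$
with $i<n$.
Let $u$ solve the minimization in~\eqref{eq:hard} with the maximum
restricted to $\ell_0,\dots,\ell_i$.
The optimality condition is
\[
  u=(1-\mu)x-\sum_{j\leq i}\lambda_j\nabla\ell_j,
  \qquad\lambda_j\geq0,\quad\sum_{j\leq i}\lambda_j=1 .
\]
So $u_i=\lambda_i\sigma_i\leq\sigma_i$ and $u_j=0$ for $j>i$.
It follows that
$\ell_{j+1}(u)-\ell_j(u)=\beta_j(u_j-\sigma_j)\leq0$ for all $j\geq i$.
The unrestricted objective dominates the restricted one and agrees with
it at $u$, so $u$ also solves the unrestricted problem.
Thus $\nabla f(V_i)\subset V_{i+1}$.
The case $i=0$ shows that $\norm{\nabla f(0)}=\sigma_0=1$.

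For $n>k$, induction gives $z^k\in V_k$, and therefore
\[
  f(z^k)-f^*\geq\frac\mu2\norm{z^k-x^*}^2
  \geq\frac\mu2\sum_{j=k}^{n-1}\zeta_j^2 .
\]
As $n\to\infty$, the right side tends to
$(1-\mu)^2(1-r)^{2k-2}/\bigl(8(2-r)\mu\bigr)$, which is strictly larger
than the right side of~\eqref{eq:lower}.
\end{proof}

For a method $\mathcal M$, let $W_k(\mathcal M)$ be the supremum of
$\mu(f(x)-f^*)/\norm{\nabla f(x^0)}^2$ over all $n$, all
$f\in\F_{\mu,L}(\R^n)$, and all $x^0\neq x^*$, where $x$ is the output
after $k$ gradients.

\begin{corollary}[Simultaneous optimality]\label{cor:minimax}
Let $\kappa\geq2$ and $k\geq1$, let TME use exact searches, and let
$\mathcal M$ be any gradient-span method, possibly designed for these
values of $\mu$, $L$, and $k$.
Then
\[
  W_k(\mathrm{TME})\leq8384\,W_k(\mathcal M)
  \qquad\text{and}\qquad
  W_{k+\lceil5\sqrt\kappa\rceil}(\mathrm{TME})\leq W_k(\mathcal M).
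\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:global} and~\ref{thm:lower} give
$W_k(\mathrm{TME})\leq131(1-r)^{2k-2}$ and
$W_k(\mathcal M)\geq(1-r)^{2k-2}/64$.
It remains to note that $131\cdot64=8384$ and
$(1-r)^{2\lceil5/r\rceil}\leq e^{-10}<1/8384$.
\end{proof}

\section{Local convergence}\label{sec:local}

Because the method contains no constants, the analysis can be repeated
with constants that are valid only in the limit.
As in \cite[Theorem~5.1]{BC2026}, a second derivative is required at
one point only.

\begin{theorem}[Local rate]\label{thm:local}
Let $f\in\F_{\mu,L}(\R^n)$ with $0<\mu<L$.
Suppose that $\nabla f$ has a derivative $H$ at $x^*$, and put
$\kappa_*\coloneqq\lambda_{\max}(H)/\lambda_{\min}(H)$.
Then Algorithm~TME with exact searches satisfies
\[
  \limsup_{k\to\infty}\bigl(f(x^k)-f^*\bigr)^{1/k}
  \leq\Bigl(1-\frac1{\sqrt{\kappa_*}}\Bigr)^2 .
\]
\end{theorem}

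\begin{proof}
Assume $x^*=0$ and $f^*=0$.
Theorem~\ref{thm:global} gives $x^k\to0$, and~\eqref{eq:B} gives
$a_k\to\infty$.
Hence $p^k\to0$ by~\eqref{eq:invariants}, and $y^k\to0$ by
Lemma~\ref{lem:companion}.
The matrix $H$ is symmetric positive definite, and as $y\to0$,
\begin{align}\label{eq:taylor}
  \nabla f(y)=Hy+o(\norm{y}),\qquad
  f(y)=\tfrac12\ip{Hy}{y}+o(\norm{y}^2).
\end{align}

Choose $0<\mu'<\lambda_{\min}(H)$ and $L'>\lambda_{\max}(H)$, and scale
$f$ so that $L'=1$.
For the rest of the proof, define $r$, $\nu$, $\phi_k$, $U^k$, and
$E_k$ with $(\mu',L')$ in place of $(\mu,L)$.
The proof of~\eqref{eq:step} used $f$ only through the two
inequalities~\eqref{eq:two}.
They hold for the quadratic
$\frac12\ip{Hy}{y}\in\F_{\mu',1}(\R^n)$.
By~\eqref{eq:taylor} and $\norm{y}=O(\norm{\nabla f(y)})$, they hold for
$f$ with errors $o(\norm{g^{k-1}}^2+\norm{g^k}^2)$ and
$o(\norm{g^k}^2)$, respectively.
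Their weights in~\eqref{eq:recursion} are $a_{k-1}$ and $a_k-a_{k-1}$.
So~\eqref{eq:recursion} remains valid, with $\delta_k=0$, after a term
$o(a_{k-1}\norm{g^{k-1}}^2+a_k\norm{g^k}^2)$ is added to its right
side.
By~\eqref{eq:invariants} and $1/t\leq\omega(t)+1$,
\[
  a_k\norm{g^k}^2
  =a_k\norm{\xi^k}^2
  +\frac{\gamma_{k-1}^2}{\gamma_k}\,a_{k-1}\norm{p^{k-1}}^2
  \leq\frac{12}{t_k}+5\leq17(\omega_k+1).
\]

Fix $\eta\in(0,\nu)$ and define $r_\eta\in(0,1)$ by
$N(r_\eta)=\nu-\eta$.
Summing the perturbed recursion and applying~\eqref{eq:tangent} with
$r_\eta$ in place of $r$, we find a constant $K$ such that, for all
$k$,
\begin{align*}
  a_kE_k
  &\leq K+\sum_{j=1}^k
  \Bigl[\omega_j\bigl(N(t_j)-\nu\bigr)+\eta(\omega_j+1)\Bigr]\\
  &\leq B_k'\coloneqq K+\log\frac{a_k}{a_0}
  -k\bigl(\Lambda(r_\eta)-\eta\bigr).
\end{align*}
Again by~\eqref{eq:taylor},
\[
  2\phi_k-\nu\norm{y^k-g^k}^2
  =\frac{\ip{(I-H)(H-\mu'I)y^k}{y^k}}{1-\mu'}+o(\norm{y^k}^2),
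\]
and $(I-H)(H-\mu'I)$ is positive definite.
For large $k$ it follows that $\norm{U^k}^2\leq2\nu\phi_k$ and
$f(y^k)=O(\phi_k)$.
The first of these facts restores~\eqref{eq:E_lower}, and with
it~\eqref{eq:phi_bound} with $B_k'$ in place of $B_k$.
Therefore
\[
  f(x^k)\leq f(y^k)=O\bigl(e^{B_k'}/a_k\bigr)
  =O\bigl(e^{\eta k}(1-r_\eta)^{2k}\bigr).
\]
Take $k$th roots, let $\eta\to0$, and then let $\mu'$ and $L'$ tend to
the extreme eigenvalues of~$H$.
\end{proof}

For large $\kappa_*$ this factor is $1-2/\sqrt{\kappa_*}+1/\kappa_*$
per gradient, whereas the Chebyshev bound for ME in
\cite[Theorem~5.1]{BC2026} amounts to $1-8/\kappa_*+O(\kappa_*^{-2})$
per gradient.
That bound controls every single step in the limit;
Theorem~\ref{thm:local} controls their geometric mean.

\section{Concluding remarks}\label{sec:conclusion}

When low-dimensional searches are available, neither the constants
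$\mu$ and $L$ nor a long memory can improve the dimension-free
worst-case rate of gradient-span methods on $\F_{\mu,L}$.
For $\kappa\geq2$ they can improve the worst-case error, measured
against the initial gradient, by an absolute factor at most.
The method that shows this is also the conjugate gradient method on
quadratics.

The result has limits.
It counts gradients and not the work inside the searches, which is
reasonable in the setting of Remark~\ref{rem:cost} but not for a black
box.
The lower bound concerns gradient-span methods in large dimension, and
says nothing about methods that use the structure of $f$ to leave that
span.
We have not optimized the constant $131$, and we report no numerical
experiments.

We leave three questions.
The first is whether a bound of the form~\eqref{eq:global} can be
attained without constants and without searches, using one oracle call
per iteration.
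The second is how far the dimension of the search can be lowered; the
proof of Theorem~\ref{thm:global} uses four directions.
The third is whether, under the hypothesis of
Theorem~\ref{thm:local}, TME attains the conjugate gradient factor
$\bigl((\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)\bigr)^2$, as it does on
quadratics.

\end{document}
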